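# Newton's method for Auchmuty's quartic under a large shift: Poisson inverse iteration and attracting cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvectors of a real symmetric matrix $A$ can be computed by applying Newton's method to $\frac14\|x\|^4-\frac12\langle (A+\mu I)x,x\rangle$, where $\mu$ makes $A+\mu I$ positive definite. If every step is followed by a radial minimization, this is the Rayleigh quotient iteration, and $\mu$ is immaterial. We study the plain Newton method as $\mu\to\infty$, in exact arithmetic, for a fixed matrix of order $n\ge2$ with simple eigenvalues.

We first start from a generic direction, with a random radius larger than $\sqrt\mu$. Stopped at almost any fixed tolerance, the method converges in law to an inverse iteration whose shifts are drawn from an explicit Poisson process. The number of iterations divided by $\ln\mu$ has a nondegenerate limit law.

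We then prove that, for every such matrix, there is an unbounded open set of values of $\mu$ for which the method has an attracting cycle. It then fails to converge from an open set of starting points.

**Key words:** Symmetric eigenproblem, variational principles, Newton's method, inverse iteration, tent map, Poisson limit.

**AMS Subject Classification:** 65F15, 49M15, 37N30, 60F17

## 1 Introduction

The nonzero critical points of Auchmuty's quartic [2],
$$P_M(x):=\tfrac14\|x\|^4-\tfrac12\langle Mx,x\rangle ,$$
are eigenvectors of the positive definite matrix $M$. Mongeau and Torki [10, Algorithm 4] apply Newton's method to this function. They reduce an arbitrary symmetric matrix $A$ to the definite case by taking $M=A+\mu I$ with $\mu$ large. They also prove that a radial minimization after each step turns the method into the Rayleigh quotient iteration (RQI) [10, Theorem 3.2]. The directions generated by RQI do not depend on $\mu$, but those generated by Newton's method do. We ask what Newton's method becomes when $\mu$ is large.

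The relation between Newton steps and inverse iteration is classical; see [13, 14]. Global results are known for two neighbouring iterations.

- RQI converges from almost every starting vector for symmetric matrices [12, 4], although it can fail on open sets for nonsymmetric ones [5].
- In one variable, Newton's method converges almost everywhere for a polynomial whose roots are real and simple [3]. This covers our problem when $n=1$. Numerical evidence for planar analogues is reported in [7].

For $n\ge2$ it is stated in [10], without an example, that Newton's method for $P_M$ is not globally convergent. We know of no earlier description of its global behaviour, nor of a proof that non-convergence can have positive probability.

In Section 2 we show that the logarithm of the radial error follows a tent map, while the direction hardly moves. The direction makes a real inverse iteration step only after the tent orbit passes near its turning point. In Section 3 we deduce a Poisson limit theorem for random starting radii. In Section 4 we construct attracting cycles. All complex zeros of $\nabla P_M$ are real and simple in our setting, so this property alone does not give almost-everywhere convergence in two variables. Section 5 lists what remains open.

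Several techniques are borrowed from dynamical systems: following densities along expanding curves, as with the standard pairs of [6]; Poisson laws for visits to small sets [8]; Böttcher's coordinate [9]; and finding sinks by rescaling a return map near a fold [11].

We now fix the notation. Throughout, $n\ge2$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$. Taking $A$ diagonal loses no generality, and $e_1,\dots,e_n$ denote its eigenvectors. For a unit vector $u$, put
$$R(u):=\langle Au,u\rangle,\qquad r(u):=\|Au-R(u)u\| .$$
Newton's method commutes with sign changes of the coordinates. A *direction* will therefore be a unit vector with no zero coordinate, taken up to such sign changes. We identify it with $(\ln|u_i/u_n|)_{i<n}\in\mathbb R^{n-1}$. Sums, distances and derivatives of directions refer to these coordinates, in which $R$ and $r^2$ have bounded derivatives and $r>0$.

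The letter $C$ denotes constants which may change from line to line. We write $O_1(f)$ for a function which is $O(f)$ together with its first derivatives.

## 2 Newton's method for a shifted matrix

The iteration under study is the following.

**Algorithm 1 (Newton's method for $P_{A+\mu I}$)**
*Given $x_0\in\mathbb R^n$, repeat for $k\ge0$:*

- *set $\sigma_k:=\|x_k\|^2-\mu$;*
- *set $x_{k+1}:=x_k-(\sigma_kI-A+2x_kx_k^T)^{-1}(\sigma_kI-A)x_k$.*

We write $x=\sqrt s\,u$ with $\|u\|=1$, so that $\sigma=s-\mu$. A subscript $+$ denotes the next iterate. The *radial error* is
$$a:=\frac{\sigma-R(u)}{\mu}.$$
Radial minimization would reset it to zero.

### 2.1 Steps with a bounded value of $\sigma$

**Lemma 2.1** *Suppose that $\sigma\notin\operatorname{spec}(A)$, and let $w:=(\sigma I-A)^{-1}u$. If $1+2s\langle u,w\rangle\ne0$, then the step is defined, $x_+$ is parallel to $w$, and*
$$s_+=\frac{s\,\|w\|^2}{\big(\langle u,w\rangle+1/(2s)\big)^2}.\tag{1}$$

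**Proof:** The Hessian $H=\sigma I-A+2suu^T$ has determinant $(1+2s\langle u,w\rangle)\det(\sigma I-A)$. Moreover, $Hx_+=2sx$ and $Hw=(1+2s\langle u,w\rangle)u$. □

Let $\theta$ be the angle between $u$ and $w$. Wherever $\langle u,w\rangle\neq0$, formula (1) shows that $a_+$ is analytic in $(u,\sigma,1/\mu)$ near $1/\mu=0$, and that
$$a_+=\tan^2\theta\quad\text{at }1/\mu=0.\tag{2}$$
Thus a step which turns the direction creates a radial error of order one.

### 2.2 Steps with a large value of $\sigma$

For $a>0$, put $b:=1/(\mu a)=1/(\sigma-R(u))$ and
$$g(a):=\frac{a^2(3+4a)}{(2+3a)^2}.$$

**Lemma 2.2** *Let $u$ lie in a compact set of directions, let $a>0$ be bounded, and let $b$ be small enough. Then the step is defined, and $u_+-u$ is an analytic function of $(u,b)$ which vanishes at $b=0$. Moreover,*
$$a_+=a^2f_1(u,a,b)+b^2f_2(u,a,b),\tag{3}$$
*where $f_1,f_2$ are independent of $\mu$ and analytic near $\{a\ge0,\ b=0\}$, with $a^2f_1(u,a,0)=g(a)$ and $f_2(u,0,0)=r(u)^2$.*

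**Proof:** Let $D:=A-R(u)I$ and $\tilde w:=(I-bD)^{-1}u=w/b$. Lemma 2.1 applies and gives the assertion about $u_+$. Since $\langle Du,u\rangle=0$,
$$m_1:=\langle u,\tilde w\rangle=1+r^2b^2+O(b^3),\qquad m_2:=\|\tilde w\|^2=1+3r^2b^2+O(b^3).$$
The inner product of $(I-bD)\tilde w=u$ with $\tilde w$ gives $b(R(u_+)-R(u))=1-m_1/m_2$. Put $\rho:=1+abR(u)$, so that $s=\mu(\rho+a)$. Then (1) becomes
$$a_+=\frac{4(\rho+a)^3m_2}{\big(a+2(\rho+a)m_1\big)^2}-\rho-a\Big(1-\frac{m_1}{m_2}\Big).$$
For $m_1=m_2=1$, the right-hand side equals $a^2(3\rho+4a)/(2\rho+3a)^2$. We take this as $a^2f_1$. The remainder is divisible by $b^2$, and at $a=0$ it equals $m_2/m_1^2-1=r^2b^2+O(b^3)$. □

For $a>0$ we have $0<g(a)<a$ and $g'(a)>0$. Also, $g(a)\sim\frac34a^2$ at $0$. The Böttcher coordinate of $g$, in logarithmic form, is
$$\beta(a):=\ln\tfrac{3a}4+\sum_{k\ge0}2^{-k-1}\chi(g^k(a)),\qquad \chi(a):=\ln\frac{4g(a)}{3a^2},$$
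where $g^k$ is the $k$th iterate. The sum is analytic on $[0,\infty)$ and vanishes at $0$. We have $\beta\circ g=2\beta$. Since $\beta<0$ and $\beta'>0$ near $0$, these inequalities hold on all of $(0,\infty)$.

The two terms of (3) compete, and the natural coordinate measures their ratio. Define
$$v:=\ln\frac{\sqrt3\,\mu a^2}{2r(u)},\qquad \Lambda(u):=\ln\frac{8\mu}{3\sqrt3\,r(u)} .$$
Equivalently,
$$a=\tfrac43e^{(v-\Lambda)/2},\qquad rb=\tfrac2{\sqrt3}e^{-(v+\Lambda)/2}.\tag{4}$$

**Lemma 2.3** *Let $u$ lie in a compact set, and let $a,b>0$ be small enough. Then, as functions of $(u,v)$ and uniformly in $\mu$,*
$$u_+=u+O_1(b),\tag{5}$$
$$\sigma_+-R(u_+)=\sqrt3\,r(u)\cosh v\,\big(1+O_1(a+b)\big),\tag{6}$$
$$v_+=2\ln(2\cosh v)-\Lambda(u)+O_1(a+b).\tag{7}$$

**Proof:** By (4), $\ln a$ and $\ln b$ have bounded derivatives, so (5) follows from Lemma 2.2. Up to factors $1+O_1(a+b)$, the two terms of (3) are
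$$\tfrac34a^2=\frac{\sqrt3\,r}{2\mu}e^{v}\quad\text{and}\quad r^2b^2=\frac{\sqrt3\,r}{2\mu}e^{-v}.$$
The weights $e^{\pm v}/(2\cosh v)$ have bounded derivatives, which gives (6). Substituting (5) and (6) in the definition of $v_+$ gives (7). □

Away from $v=0$, equation (7) is a perturbation of the tent map $v\mapsto2|v|-\Lambda$ on $[-\Lambda,\Lambda]$, where $\Lambda\sim\ln\mu$. When $v$ is bounded, (6) shows that the next step is of the kind considered in Subsection 2.1.

## 3 Newton's method from a random starting point

### 3.1 The limiting process

For $v\in\mathbb R$, put
$$\sigma_v(u):=R(u)+\sqrt3\,r(u)\cosh v,$$
and let $\Phi_v(u)$ be the direction of $(\sigma_v(u)I-A)^{-1}u$.

**Algorithm 2 (Poisson inverse iteration)**
*Let $\Pi$ be a Poisson process of points $(t,v)\in(0,\infty)\times\mathbb R$ with intensity $\frac12\,dt\,dv$. Given a direction $U(0)=u_0$ and a tolerance $0<\delta<r(u_0)$:*

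- *at each point $(t,v)$ of $\Pi$, set $U(t):=\Phi_v(U(t-))$;*
- *stop at the time $\zeta_\delta:=\inf\{t: r(U(t))<\delta\}$.*

We call $v$ the *mark* of the point. There are infinitely many jumps, and $U(t)-u_0$ is understood to be their sum.

To see that $U$ is well defined, choose $V_0$ so that, on $\{r\ge\delta/2\}$ and for $|v|\ge V_0$,
$$\sigma_v(u)\ge\lambda_1+1,\qquad \Phi_v(u)-u=O_1(e^{-|v|}).\tag{8}$$
The sum of $e^{-|v|}$ over the points in a bounded time interval is almost surely finite. Picard iteration therefore determines $U$ between the isolated points with $|v|<V_0$. At such a point the mark is uniform and independent of $U(t-)$. Hence, almost surely, the shift is not an eigenvalue and $\Phi$ is smooth there.

It also follows that, on a bounded time interval up to $\zeta_\delta$, the local Lipschitz constants of the jumps have bounded partial products. The path is therefore *stable*: perturbations of the states and marks of small total size $\varepsilon$ change it by $O(\varepsilon)$, with an almost surely finite constant.

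**Lemma 3.1**

*i) Almost surely $0<\zeta_\delta<\infty$. Moreover, $0<\mathbb P(\zeta_\delta\le t)<1$ for every $t>0$.*

*ii) For almost every $\delta$, the closure of $\{r(U(t)):t\le\zeta_\delta\}$ almost surely does not contain $\delta$.*

**Proof:** i) Inverse iteration with a shift $\sigma>\lambda_1$ increases $R$ by
$$\frac{\operatorname{Cov}\big(\lambda,(\sigma-\lambda)^{-2}\big)}{\mathbb E\,(\sigma-\lambda)^{-2}}\ \ge\ \frac{2(\sigma-\lambda_1)^2}{(\sigma-\lambda_n)^3}\,r(u)^2,$$
where $\lambda$ takes the value $\lambda_i$ with probability $u_i^2$. With positive probability, a given time interval contains no mark with $|v|<V_0$ and any prescribed number of marks with $V_0\le|v|\le V_0+1$. Since $R$ is bounded, a large enough number forces the algorithm to stop. This proves $\mathbb P(\zeta_\delta\le t)>0$ and, by independence of disjoint intervals, $\zeta_\delta<\infty$.

Right continuity gives $\zeta_\delta>0$. The sum of $e^{-|v|}$ over $[0,t]$ is arbitrarily small with positive probability, so $\mathbb P(\zeta_\delta>t)>0$.

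ii) For any fixed tolerance, $r(U)$ changes only by jumps, and these are summable. Cut the time interval at finitely many of the largest jumps. The range is then covered by finitely many closed intervals of arbitrarily small total length, so its closure is null. Now apply Fubini's theorem along a sequence of tolerances tending to zero. □

For Algorithm 1, let $k_\delta$ be the first index with $r(u_k)<\delta$. This test does not involve $\mu$.

**Theorem 3.2** *Let $u_0$ be a unit vector with no zero coordinate. Let $x_0=\sqrt{\mu(1+p)}\,u_0$, where $p>0$ is random with a density independent of $\mu$. For almost every $\delta\in(0,r(u_0))$, the following hold as $\mu\to\infty$.*

*i) With probability tending to one, Algorithm 1 reaches the tolerance $\delta$ without meeting a singular Hessian. The ratio $k_\delta/\ln\mu$ converges in law to $\zeta_\delta$.*

*ii) The path $t\mapsto u_{\min(\lfloor t\ln\mu\rfloor,\,k_\delta)}$ converges in law, in the Skorokhod topology, to $t\mapsto U(\min(t,\zeta_\delta))$.*

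Since $k_\delta$ is monotone in $\delta$, it is of exact order $\ln\mu$ in probability for *every* $\delta\in(0,r(u_0))$. The proof of the theorem occupies the rest of this section.

### 3.2 Visits of the tent map to its turning point

**Lemma 3.3** *Fix $V>0$ and $M_0>0$. Let $\bar v_{k+1}=2|\bar v_k|-\bar\Lambda$, with $\bar v_0$ uniform on $[\bar\Lambda-M-1,\bar\Lambda-M]$ and $0\le M\le M_0$. Let $N$ be the first index with $|\bar v_N|\le V$. As $\bar\Lambda\to\infty$, uniformly in $M$:*

*i) $\mathbb E\sum_{k\le\bar\Lambda}f(\bar v_k)\to\frac12\int f$ for each measurable $f$ with $0\le f(v)\le Ce^{-|v|}$;*

*ii) $\mathbb P(N>t\bar\Lambda)\to e^{-Vt}$ for each $t>0$.*

**Proof:** Put $y_k=\bar v_k/\bar\Lambda$. At first $1-y_k$ doubles at every step. After $O(\ln\bar\Lambda)$ steps, all spent in $[\frac12,1]$, the variable $y_k$ is uniform on an interval of length at least $1/(4M_0+4)$.

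One step replaces a density $q$ on $[-1,1]$ by $\frac12\big[q(\frac{y+1}2)+q(-\frac{y+1}2)\big]$. This does not increase its supremum, and it at least halves its variation. The subsequent densities are thus bounded, and they converge uniformly and geometrically to $\frac12$. This proves i). It also shows that a visit during the first $\sqrt{\bar\Lambda}$ steps has probability $o(1)$. In proving ii) we may therefore take $y_0$ uniform on $[-1,1]$.

Given a visit at time $0$, we have $1-|y_j|=2^j|y_0|$ for $j\geq1$, as long as $2^jV/\bar\Lambda\le\frac12$. There is no visit at these times. From the last of them on, the conditional density of $y_j$ is at most $4$. Hence visits at two given distinct times have probability $O(\bar\Lambda^{-2})$.

The signs of the $y_k$ are independent, and $d$ consecutive signs locate $y_k$ in an interval of length $2^{1-d}$. Take $d=\lceil3\log_2\bar\Lambda\rceil$. Let $X_k$ indicate that this interval lies in $[-V/\bar\Lambda,V/\bar\Lambda]$. It differs from the indicator of a visit with probability $O(\bar\Lambda^{-3})$, and it is independent of $\{X_j:|j-k|\ge d\}$. For such indicators, [1, Theorem 1] gives
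$$\Big|\mathbb P\big(\textstyle\sum X_k=0\big)-e^{-\sum\mathbb EX_k}\Big|\le\displaystyle\sum_{|j-k|<d}\mathbb EX_j\,\mathbb EX_k+\sum_{0<|j-k|<d}\mathbb EX_jX_k .$$
For indices up to $t\bar\Lambda$, the right-hand side is $O(d/\bar\Lambda)$, while $\sum\mathbb EX_k\to Vt$. □

### 3.3 One excursion of Newton's method

Forward errors double at each step, so we cannot compare Newton's method with the tent orbit that has the same starting point. We compare orbits with the same signs and the same *end* point.

Let $K$ be a compact set of directions. An *arc over $K$* is a sequence, indexed by $\mu\to\infty$, of curves of starting points $p\mapsto(u_0(p),a_0(p))$ on a fixed compact interval. The curves must converge in $C^1$ to a curve $(u(p),a(p))$ with $u(p)\in K$, $a(p)>0$ and $a'(p)\ne0$. We take $p$ uniform on its interval.

**Proposition 3.4** *There is a constant $C$, depending only on $A$ and $K$, such that the following holds for all large $V$, with $\eta:=e^{-V/4}$. For every arc over $K$ and all sufficiently large $\mu$, the parameter interval contains disjoint subintervals, called cells, of total probability at least $1-C\eta$. Each cell carries an integer $N$, and:*

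*i) on each cell the first $N$ steps are defined, and $|u_k-u_0|\le\eta$ for $k\le N$;*

*ii) $v_N$ maps the cell diffeomorphically onto $[-V,V]$, with derivative constant up to a factor in $[1-\eta,1+\eta]$;*

*iii) $du_N/dv_N\to0$ as $\mu\to\infty$, uniformly over the cells;*

*iv) $N/\ln\mu$ can be coupled with an exponential variable of mean $1/V$ so that they differ by at most $\eta$, outside an event of probability at most $C\eta$.*

**Proof:** *Step 1: straightening the arc.* Make $m$ preliminary steps. By Lemma 2.2, $(u_m,a_m)\to(u(p),g^m(a(p)))$ in $C^1$ as $\mu\to\infty$. Recall that $v_m=\Lambda(u_m)+2\ln(3a_m/4)$. Letting first $\mu$ and then $m$ tend to infinity, we obtain, uniformly in $p$,
$$2^{-m-1}\frac{dv_m}{dp}\to(\beta\circ a)'(p)\ne0,\qquad \Lambda(u_m)-v_m\to\infty .$$
Fix $m$ large. Cut the range of $v_m$ into unit intervals, discarding a remainder of probability at most $\eta$. On each piece, $dv_m/dp$ is constant up to a factor $1\pm\eta^2$, and the curve is a graph $u=\Gamma(v)$ with $|\Gamma'|\le\eta^2$.

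It suffices to treat one piece, with $v$ uniform on it, and we restart the numbering of the iterates there. Let $\bar u$ be a direction on the piece and put $\bar\Lambda:=\Lambda(\bar u)$. The piece lies over $J=[\bar\Lambda-M-1,\bar\Lambda-M]$, where $M\ge V$ and $M$ stays bounded as $\mu\to\infty$.

*Step 2: good tent orbits.* A word of signs $(\varepsilon_0,\dots,\varepsilon_{N-1})$ and an end point $\omega\in[-V,V]$ determine a tent orbit through
$$\bar v_N=\omega,\qquad \bar v_k=\varepsilon_k(\bar v_{k+1}+\bar\Lambda)/2 .$$
Backward induction gives
$$\min\big(|\bar v_k|,\ \bar\Lambda-|\bar v_k|\big)\ge2^{k-N}(\bar\Lambda-V)\qquad(k<N).\tag{9}$$
Call the word *good* if, for every $\omega\in[-V,V]$,
$$\operatorname{dist}(\bar v_0,\mathbb R\setminus J)\ge\eta,\qquad\min_{k<N}|\bar v_k|\ge V+\eta,\qquad\sum_{k<N}e^{-|\bar v_k|}\le\eta^2 .\tag{10}$$

Consider the random orbit of Lemma 3.3, up to its first visit. We have $\mathbb P(N>\bar\Lambda)\to\eta^4$. Apply Lemma 3.3 i) to the indicator of $\{V<|v|<V+2\eta\}$ and to $e^{-|v|}\mathbf 1_{|v|>V}$. By Markov's inequality, outside an event of probability $C\eta$ the orbit satisfies (10) with the stronger margins $2\eta$, $2\eta$ and $\eta^2/2$.

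Its word is then good for large $\mu$. Indeed, if $N-k>\frac12\log_2\bar\Lambda$, changing $\omega$ moves $\bar v_k$ by at most $2V/\sqrt{\bar\Lambda}$. By (9), this case includes $k=0$. For the other indices, (9) gives $|\bar v_k|\ge\frac12\sqrt{\bar\Lambda}$ for every $\omega$.

Thus the good words define disjoint intervals of starting points $\bar v_0$, of lengths $2V2^{-N}$ and of total length at least $1-C\eta$.

For a good word, put $z_k:=e^{(|\bar v_k|-\bar\Lambda)/2}$. Then $z_0\le\eta^2$. Also, $z_{k+1}$ equals $z_k^2$ if $\bar v_{k+1}\ge0$, and $e^{-|\bar v_k|}$ otherwise. Hence
$$\sum_{k<N}z_k\le4\eta^2.\tag{11}$$

*Step 3: Newton orbits with the same signs.* Fix a good word and $\omega$. Suppose that $|u-\bar u|\le1$ and $|v-\bar v_k|\le\eta$. By (4), $a+b\le Cz_k$, and Lemma 2.3 takes the form
$$u_+=u+W(u,v),\qquad v_+=2\varepsilon_kv-\Lambda(u)+E(u,v),\tag{12}$$
with $W=O_1(z_k)$ and $E=O_1(z_k+e^{-|\bar v_k|})$.

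Take a vector $(v_0,\dots,v_{N-1})$ within $\eta$ of the tent orbit in the maximum norm. Set $v_N=\omega$, $u_0=\Gamma(v_0)$ and $u_{k+1}=u_k+W(u_k,v_k)$. By (11), each $u_k$ is within $C\eta^2$ of $\bar u$, and it is a $C\eta^2$-Lipschitz function of the vector. Therefore the map
$$(v_k)_{k<N}\longmapsto\Big(\tfrac12\varepsilon_k\big(v_{k+1}+\Lambda(u_k)-E(u_k,v_k)\big)\Big)_{k<N}$$
has Lipschitz constant at most $\frac12+C\eta^2$, and it moves the tent orbit by at most $C\eta^2$. For large $V$ it has a unique fixed point, which is within $C\eta^2$ of the tent orbit and is continuous in $\omega$.

This fixed point is a Newton orbit. It starts on the graph, has the prescribed signs, and first enters $[-V,V]$ at time $N$, at the point $\omega$. As $\omega$ varies, its starting point fills an interval, which we take as a cell. The orbit determines the word, so different cells are disjoint. Assertion i) follows.

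*Step 4: derivatives.* Let a dot denote $d/dv_0$ along the graph, and put $\ell_k:=|\dot u_k|/|\dot v_k|$. Then $\ell_0\le\eta^2$. As long as $\ell_k$ is small, (12) gives
$$|\dot v_{k+1}|=2|\dot v_k|\big(1+O(\ell_k+z_k+e^{-|\bar v_k|})\big),\qquad\ell_{k+1}\le\tfrac23\ell_k+Cz_k .$$
By induction and (11), $\sum\ell_k\le C\eta^2$. Hence $|\dot v_N|=2^N(1+O(\eta^2))$, which proves ii).

Each cell thus has the length of the corresponding tent interval, up to a factor $1+O(\eta^2)$. This proves the bound on the total probability. With Lemma 3.3 ii) and $\bar\Lambda/\ln\mu\to1$, it also proves iv).

Finally, (9) gives $N\ge\log_2\big((\bar\Lambda-V)/(M+1)\big)$ and
$$\ell_N\le(\tfrac23)^N+C\sum_{j\ge1}(\tfrac23)^j\exp\big(-2^{-j-1}(\bar\Lambda-V)\big).$$
The right-hand side tends to zero, which is iii). □

### 3.4 Proof of Theorem 3.2

Take $\delta$ as in Lemma 3.1 ii), and let $\epsilon>0$. Choose $T$ and a compact $K$ such that, with probability at least $1-\epsilon$, we have $\zeta_\delta<T$ and $K$ contains the unit neighbourhood of $U([0,\zeta_\delta])$. Fix a large $V$, and divide $[-V,V]$ into equal *bins* of length at most $\eta$. We reveal the Newton orbit in rounds.

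*The first round.* Up to an error $\eta$ in total variation, the law of $p$ is a finite mixture of uniform laws on compact subintervals of $(0,\infty)$. Each gives an arc, since $a_0=p-R(u_0)/\mu$. Apply Proposition 3.4, and reveal the cell and the bin containing $v_N$. Given the cell, we may replace the law of $v_N$ by the uniform law, at a cost $C\eta$.

*The following rounds.* We abandon the construction unless $\Phi_v(u_N)\in K$ throughout the bin. Otherwise, consider any sequence of such cells with $\mu\to\infty$. By Proposition 3.4 iii), along a subsequence $u_N$ converges in $C^1$, as a function of $v=v_N$, to a constant $u_*$. Then (5), (6) and (2) give
$$(u_{N+2},a_{N+2})\to\big(\Phi_v(u_*),\ \tan^2\theta\big)$$
locally in $C^1$, away from the poles of $\tan^2\theta$.

The function $\tan^2\theta=\|w\|^2/\langle u_*,w\rangle^2-1$ is rational in $\sigma_v(u_*)$. It is positive and tends to zero at infinity, so it is not constant. Hence it has finitely many poles and critical points in the bin. After removing neighbourhoods of these points, of conditional probability at most $\eta$, we are left with finitely many arcs over $K$. Proposition 3.4 applies to them, and we reveal the next cell and bin. Since the sequence of cells was arbitrary, the conclusions hold uniformly over the cells for large $\mu$.

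*The coupling.* The points of $\Pi$ with $|v|\le V$ have independent exponential gaps of mean $1/V$, and independent uniform marks. By Proposition 3.4 ii) and iv), each round can be coupled with the next such point, conditionally on the past. Outside an event of probability $C\eta$, the bins agree, and the duration of the round divided by $\ln\mu$ is within $2\eta$ of the gap.

Do this for $\lceil2VT\rceil$ rounds, and generate the rest of $\Pi$ independently. The coupling fails with probability $O(V\eta)$. The coupled points extend beyond time $T$ with probability tending to one as $V\to\infty$.

When the coupling succeeds, the Newton directions undergo the jumps of $U$ with three modifications:

- each mark with $|v|\le V$ is changed by at most $\eta$;
- each round adds a displacement of at most $2\eta$;
- the jumps with $|v|>V$ are omitted.

By (8), the total perturbation is $O\big(V\eta+\sum_{t\le T,\,|v|>V}e^{-|v|}\big)$. It tends to zero in probability as $V\to\infty$. Corresponding jump times differ by $O(V\eta)$.

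Let $\mu\to\infty$ and then $V\to\infty$. By stability, outside an event of probability $\epsilon+o(1)$, the construction is not abandoned before $\zeta_\delta$, and the two paths are uniformly close after a small change of time. By Lemma 3.1 ii), $r(U)$ stays a positive distance above $\delta$ and then jumps strictly below it. Newton's method therefore stops at the corresponding step. Since $\epsilon$ is arbitrary, both assertions follow. □

## 4 Attracting cycles of Newton's method

Consider first $A=\operatorname{diag}(1,-1)$ and $u=(\sin\phi,\cos\phi)$, with $0<\phi<\pi/2$. A jump of Algorithm 2 takes $\phi$ to $\phi'$, where
$$\tan\phi'=\Big|\frac{\sigma_v+1}{\sigma_v-1}\Big|\tan\phi,\qquad\sigma_v=-\cos2\phi+\sqrt3\sin2\phi\cosh v\ \ge\ 2\sin\big(2\phi-\tfrac\pi6\big).\tag{13}$$
Every jump moves towards the dominant eigenvector once $\phi>\pi/12$. For RQI, the corresponding threshold is $\pi/4$. We shall see that Newton's method can be trapped at the angle $\pi/12$.

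**Theorem 4.1** *Let $A$ be symmetric of order $n\ge2$ with simple eigenvalues, and let $1\le l<n$. There is a sequence $\mu\to\infty$ along which Algorithm 1 has a periodic orbit with the following properties.*

*i) All its multipliers have modulus less than one.*

*ii) It lies in $\operatorname{span}(e_l,e_{l+1})$. The angle between each of its points and $e_{l+1}$ tends to $\pi/12$, and the residuals $r$ tend to $(\lambda_l-\lambda_{l+1})/4$.*

*iii) Its period is asymptotic to $4\log_2\ln\mu$.*

By i), each of these orbits attracts an open set, and it persists under small changes of $\mu$ and $A$. Hence every such matrix has an unbounded open set of bad shifts. In particular, Algorithm 4 of [10] fails to converge for an open set of pairs $(M,x_0)$ in every dimension $n\ge2$, with $M$ positive definite and of condition number arbitrarily close to one.

Translating and scaling $A$, $\mu$ and scaling $x$, we may assume that $\lambda_l=1$ and $\lambda_{l+1}=-1$. The plane $\operatorname{span}(e_l,e_{l+1})$ is invariant, and we use the coordinates $(\phi,v)$ on it. Put $L:=\ln\mu$ and
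$$h(\theta):=2\beta(\tan^2\theta),\qquad h_0:=-h(\pi/6)>0,\qquad h_1:=h'(\pi/6)>0 .$$

### 4.1 From one visit to the next

Let $\phi$ be near $\pi/12$. We need two kinds of jump, whose turning angles $\theta$ are read from (13).

*Reflections.* Let $v$ be near $0$. Then $\sigma_v$ is near $0$, the coordinate along $e_l$ changes sign, and $\theta=\phi+\phi'$. The function $\phi'=F(\phi,v)$ is analytic and even in $v$. At $(\pi/12,0)$, differentiation of (13) gives
$$F=\pi/12,\qquad F_\phi=3,\qquad F_{vv}=\sqrt3/4.\tag{14}$$

*Small jumps.* Let $v$ be large and positive. Then $\phi'=\phi+\theta$, where $\theta$ is analytic in $(\phi,e^{-v})$, and
$$\theta=\tfrac2{\sqrt3}e^{-v}\big(1+O_1(e^{-v})\big),\qquad h(\theta)=-4v+O_1(e^{-v}).\tag{15}$$

**Lemma 4.2** *Let $(\phi,v)$ be of either kind, with $v\le2\ln L$. Let $j\ge1$ be an integer such that*
$$v':=\Lambda(\phi')+2^jh(\theta)$$
*satisfies $|v'|\le L/10$. Then, for large $\mu$, $j+2$ Newton steps take $(\phi,v)$ to $(\phi',v')+O_1(\mu^{-1/3})$.*

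**Proof:** Initially $a,b=O(L\mu^{-1/2})$. By (5) and (6), the first step preserves $\phi$ and produces the shift $\sigma_v$, with errors $O_1(L^3\mu^{-1/2})$.

In the second step the shift is $O(L^2)$ and stays away from the spectrum. Both $\langle u,w\rangle$ and $\theta$ are at least a constant times $L^{-2}$. By (1), the new values of $(\phi,\beta(a))$ are $(\phi',h(\theta)/2)+O_1(L^C\mu^{-1/2})$.

As long as $\mu^{-1/3}\le a\le C$, we have $b+b^2/a^2\le2\mu^{-2/3}$. Lemma 2.2 then shows that a step acts in the coordinates $(\phi,\beta)$ as
$$(\phi,\beta)\mapsto(\phi,2\beta)+O_1(\mu^{-2/3}).$$
The hypothesis on $v'$ implies $2^j=O(L)$. So $j$ such steps amplify the errors, and their derivatives, by at most a power of $L$. The unperturbed inputs of these steps satisfy $\beta\ge(v'-\Lambda)/4\ge-0.275L-C$. By induction, the condition $a\ge\mu^{-1/3}$ therefore holds for all of them.

At the end, $a\le C\mu^{-0.45}$. Moreover, $v-\Lambda-2\beta(a)$ is an analytic function of $a$ which vanishes at $0$. The estimate follows. □

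### 4.2 Proof of Theorem 4.1

The orbit will alternate between a reflection, which triples errors in the angle, and a small jump, which corrects them.

*Choice of the parameters.* Let $i$ be a large integer, and put $y_*:=2^{i-2}h_0$. Choose an integer $j$ such that
$$\gamma:=\tfrac2{\sqrt3}\,h_1\,2^je^{-y_*}\in[\tfrac13,\tfrac23].$$
Then $j\ln2=y_*+O(1)$, so $j$ is of order $2^i$. Set
$$\kappa:=4h_12^{2j-i},\qquad v_*:=\frac2{\sqrt3\,\kappa}.$$
We look for $\phi,\psi,y$ and $\mu$ such that
$$(\phi,v_*)\ \xrightarrow{\ j+2\text{ steps}\ }\ (\psi,y)\ \xrightarrow{\ j-i+2\text{ steps}\ }\ (\phi,v_*).\tag{16}$$
All limits below are taken as $i\to\infty$.

*Existence.* Introduce unknowns $\hat\phi,\hat\psi,\hat y,\hat\Lambda$, ranging over a fixed bounded set, through
$$\phi=\frac\pi{12}+\frac{\hat\phi}{2^jh_1},\qquad\psi=\frac\pi{12}+\frac{\hat\psi}{2^jh_1},\qquad y=y_*+\hat y,\qquad\Lambda(\pi/12)=2^jh_0+y_*+\hat\Lambda .$$
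The last equation defines $\mu$. Thus $L\sim2^jh_0$ and $y=\ln L+O(1)$.

By (14) and (15), the quantity $v'$ is $y_*+O(1)$ for the first passage in (16), and $O(2^{j-i})=o(L)$ for the second. So Lemma 4.2 applies to both. Multiply the two angular equations of (16) by $2^jh_1$, and divide the equation for the final value of $v$ by $2^{j-i}$. Using (14), (15) and $4y_*=2^ih_0$, we obtain
$$\begin{aligned}
\hat\psi&=3\hat\phi+o(1),&\qquad\hat y&=\hat\Lambda+4\hat\phi+o(1),\\
\hat\phi&=\hat\psi+\gamma e^{-\hat y}+o(1),&\qquad0&=-4\hat y+o(1).
\end{aligned}$$
The error terms are continuous and tend to zero uniformly. Without them, the system has the solution
$$(\hat\phi,\hat\psi,\hat y,\hat\Lambda)=(-\gamma/2,\,-3\gamma/2,\,0,\,2\gamma).$$
Its Jacobian there is nonsingular, uniformly for $\gamma\in[\frac13,\frac23]$. By invariance of the Brouwer degree, (16) has a solution at distance $o(1)$ from this one.

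One circuit of (16) contains a single reflection, so the period in $\mathbb R^n$ is $2(2j-i+4)\sim4\log_2L$. The angle stays within $o(1)$ of $\pi/12$, where $r=\sin2\phi=\frac12$. This proves ii) and iii).

*Stability in the plane.* Measure variations of $v$ in units of $-\kappa$ at the first point of (16), and in units of $2^jh_1$ at the second. These units are $O(L^2)$, so the errors in Lemma 4.2 remain negligible. By (14), $\kappa F_v(\phi,v_*)\to\frac12$. By (15) and $\hat y\to0$, the small jump satisfies $2^jh_1\,\partial\theta/\partial y=-\gamma+o(1)$. Up to $o(1)$, the Jacobians of the two passages are therefore
$$\begin{pmatrix}3&-\frac12\\[2pt]4&-\frac12\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-\gamma\\0&1\end{pmatrix}.$$
Their product has determinant $\frac12$ and trace $\frac52-4\gamma\in[-\frac16,\frac76]$. The square of the trace is less than $2$, so the eigenvalues are complex conjugates. Both multipliers of a circuit thus have modulus $2^{-1/2}+o(1)$.

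*Stability across the plane.* By Lemma 2.1, $x_{k+1}=c_k(\sigma_kI-A)^{-1}x_k$ for a scalar $c_k$. By the sign symmetries, the derivative of a step at a point of the plane is block diagonal. For $q\notin\{l,l+1\}$, it multiplies $e_q$ by $c_k/(\sigma_k-\lambda_q)$.

The coordinate along $e_l$ regains its modulus after a circuit, so $\prod|c_k|=\prod|\sigma_k-1|$. The multiplier along $e_q$ therefore has modulus
$$\prod_k\frac{|\sigma_k-1|}{|\sigma_k-\lambda_q|}.$$
One shift in the circuit tends to $0$. One is of order $e^y$, which tends to infinity. The remaining $O(\ln L)$ shifts exceed $\mu^{1/3}$. The product thus tends to $1/|\lambda_q|$, which is less than one because $1$ and $-1$ are adjacent eigenvalues. This proves i). □

## 5 Conclusion

The radial minimization of [10] changes the global behaviour of Newton's method, in addition to its local order. With it, the method is independent of $\mu$ and converges almost everywhere. Without it, a large shift and a random starting radius produce a Poisson inverse iteration, which needs of the order of $\ln\mu$ steps to reach a fixed tolerance. Every symmetric matrix of order at least two with simple eigenvalues also has shifts for which an open set of starting points is attracted to a cycle.

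Both results are asymptotic and assume exact arithmetic. Theorem 3.2 does not follow the iterates beyond a fixed tolerance. The shifts constructed in Theorem 4.1 are extremely large, and we do not know whether attracting cycles occur for moderate ones. The same questions remain open for the square-root and logarithmic principles considered in [10].

## References

[1] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17:9–25, 1989.

[2] G. Auchmuty. Globally and rapidly convergent algorithms for symmetric eigenproblems. *SIAM Journal on Matrix Analysis and Applications*, 12:690–706, 1991.

[3] B. Barna. Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen, I–III. *Publicationes Mathematicae Debrecen*, 1953–1961.

[4] S. Batterson and J. Smillie. The dynamics of Rayleigh quotient iteration. *SIAM Journal on Numerical Analysis*, 26:624–636, 1989.

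[5] S. Batterson and J. Smillie. Rayleigh quotient iteration for nonsymmetric matrices. *Mathematics of Computation*, 55:169–178, 1990.

[6] N. Chernov and D. Dolgopyat. Brownian Brownian motion I. *Memoirs of the American Mathematical Society*, 198(927), 2009.

[7] R. De Leo. "Simple dynamics" conjectures for some real Newton maps on the plane. arXiv:1812.00270, 2018.

[8] M. Hirata. Poisson law for Axiom A diffeomorphisms. *Ergodic Theory and Dynamical Systems*, 13:533–556, 1993.

[9] J. Milnor. *Dynamics in One Complex Variable*. Princeton University Press, third edition, 2006.

[10] M. Mongeau and M. Torki. Computing eigenelements of real symmetric matrices via optimization. *Computational Optimization and Applications*, 29:263–287, 2004.

[11] J. Palis and F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[12] B. N. Parlett. The Rayleigh quotient iteration and some generalizations for nonnormal matrices. *Mathematics of Computation*, 28:679–693, 1974.

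[13] G. Peters and J. H. Wilkinson. Inverse iteration, ill-conditioned equations and Newton's method. *SIAM Review*, 21:339–360, 1979.

[14] R. A. Tapia, J. E. Dennis, and J. P. Schäfermeyer. Inverse, shifted inverse, and Rayleigh quotient iteration as Newton's method. *SIAM Review*, 60:3–55, 2018.
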